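# The Convexity Defect of the D-Gap Function and the Projection Complexity of Positive Definite Affine Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The D-gap function $g_\alpha$ of an affine variational inequality problem with a positive definite, possibly nonsymmetric, matrix $M$ is convex when $\alpha$ exceeds a known threshold. We ask what its partial convexity below the threshold says about the problem. Let $h$ be the least integer $k\ge2$ such that, after a scalar rescaling of the mapping, $g_k$ is convex along one subspace of codimension at most $k$ for all feasible sets and constant terms. Suppose that the mapping is known, the solution lies in the unit ball, and the closed convex feasible set is accessible only through Euclidean projections, which are the only operations counted. We show that $O(h\log(1/\varepsilon))$ projections give the solution within $\varepsilon$, once $\varepsilon$ is small in terms of $M$. For every matrix whose $h$ exceeds an absolute constant, this is optimal up to an absolute constant among deterministic methods, and up to a factor $O(\log h)$ among randomized methods. For a traffic model with $n$ routes, the bound replaces the usual factor $n$ by $\sqrt n$.

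**Key words:** *affine variational inequality problem, D-gap function, convexity, projection, oracle complexity, traffic equilibrium problem*

**Mathematics Subject Classification:** *90C33, 90C60, 65K15*

## 1 Introduction

Let $S\subseteq R^n$ be a nonempty closed convex set and let $G(x)=Mx+q$. The affine variational inequality problem (AVIP) asks for $x^*\in S$ with

$$\langle G(x^*),y-x^*\rangle\ge0\quad\forall y\in S.$$

We assume throughout that $H=(M+M^T)/2$ is positive definite, so that $x^*$ exists and is unique. The regularized gap function and, for $\alpha>1$, the D-gap function are

$$f_\alpha(x)=\max_{y\in S}\Big\{\langle G(x),x-y\rangle-\frac1{2\alpha}\|y-x\|^2\Big\},\qquad g_\alpha=f_\alpha-f_{1/\alpha}.$$

The function $g_\alpha$ is nonnegative and differentiable, and it vanishes exactly at $x^*$. Its value and gradient are obtained from two projections onto $S$ [8, Chapter 10].

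Extending a result of Peng [15], Agdeppa, Yamashita and Fukushima [1] proved, for polyhedra in standard form, that $g_\alpha$ is convex when

$$\alpha\ge\bar\alpha(M):=\max_{\|x\|=1}\frac{1+\|Mx\|^2}{2x^TMx}.$$

They used this to build convex expected residual models for stochastic problems. Another convex model was given in [6].

Below the threshold, convexity is lost a few directions at a time. Does the amount that remains say anything about how hard the AVIP is? We show that it determines, matrix by matrix, the number of projections needed at high accuracy. The relevant quantity $h(M)$ is the first value of $\alpha$ at which at most $\alpha$ directions are lost.

**Example 1.1.** Let $M_{ij}=1$ for $i\ge j$ and $M_{ij}=0$ otherwise. All eigenvalues of $M$ equal $1$, and $\bar\alpha$ is at least of order $n$ under every scalar rescaling. Nevertheless $h(M)$ is of order $\sqrt n$ (Section 5).

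Two kinds of upper bounds are classical. Cutting plane methods have a cost proportional to the dimension [13]. The Peaceman–Rachford iteration contracts by the factor $\|(I-M)(I+M)^{-1}\|=((\bar\alpha-1)/(\bar\alpha+1))^{1/2}$; see [9] for sharp rates of splitting methods. For minimization with a gradient oracle, the two kinds of bounds are combined in [4, 17]. For symmetric linear equations, the conjugate gradient method is known to profit from isolated eigenvalues [2].

The lower bounds in [7, 16], for gradient and proximal oracles, concern the worst member of a class and let the dimension grow with the number of queries. The randomized bound in [3] is linear in the dimension, but it concerns linear equations, whose cost stays bounded as $\varepsilon\to0$. Our bounds hold for each given matrix, in its own dimension, at arbitrarily high accuracy, and without symmetry. We know of no published result of this kind.

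Section 2 defines $h(M)$ and states the main theorem. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives applications, and Section 6 concludes.

## 2 Convexity Defect of the D-Gap Function

The *convexity defect* $\operatorname{def}_\alpha(M)$ is the least codimension of a subspace $E$ such that, for all $q$ and $S$, the function $g_\alpha$ is convex on every translate of $E$. Multiplying $G$ by $\gamma>0$ does not change the AVIP, so we put

$$h(M)=\min\{k\in\mathbb Z:\ k\ge2,\ \operatorname{def}_k(\gamma M)\le k\text{ for some }\gamma>0\}.$$

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $H$, and let $1/\ell_1\le\dots\le1/\ell_n$ be those of the symmetric part of $M^{-1}$. Put $\kappa=\|M\|/\mu_1$. Let $k^*$ be the least $k$ with $\ell_k\le4k^2\mu_k$, or $n+1$ if there is none.

**Proposition 2.1.**

(a) *$\operatorname{def}_\alpha(M)$ is the number of negative eigenvalues of $K_\alpha=M+M^T-(I+M^TM)/\alpha$.*

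(b) *$k^*-1\le h(M)\le2k^*$.*

(c) *$h(M)\le2\kappa$, and $\bar\alpha(\gamma M)\ge\frac12\sqrt{\ell_1/\mu_1}$ for all $\gamma>0$.*

*Proof.* (a) The matrix $K_\alpha$ is the one that appears in [1, 15]. Completing a square gives

$$g_\alpha(x)=\langle G(x),x\rangle-\frac{\|x\|^2+\|G(x)\|^2}{2\alpha}+\max_{y\in S}\Big\{\Big\langle \frac x\alpha-G(x),y\Big\rangle-\frac{\|y\|^2}{2\alpha}\Big\}+\frac\alpha2\operatorname{dist}^2\Big(x-\frac{G(x)}\alpha,S\Big).\tag{2.1}$$

The first two terms have Hessian $K_\alpha$, and the last two are convex. If $S=R^n_+$ and $q=\mathbf 1-M\mathbf 1$, the last two vanish near $x=\mathbf 1$. Hence $E$ is admissible exactly when $K_\alpha$ is positive semidefinite on it.

(b) For $\gamma M$, this condition reads

$$\|x\|^2+\gamma^2\|Mx\|^2\le2\alpha\gamma\,x^THx\quad\forall x\in E.\tag{2.2}$$

Note that $x^THx=(Mx)^TM^{-1}(Mx)$. If (2.2) holds with $\operatorname{codim}E\le j<n$, the Courant–Fischer theorem gives $\mu_{j+1}\ge1/(2\alpha\gamma)$ and $\ell_{j+1}\le2\alpha/\gamma$. Thus

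$$\ell_{j+1}\le4\alpha^2\mu_{j+1}.\tag{2.3}$$

This yields $k^*\le h+1$, which is trivial when $h\ge n$.

Conversely, let $k=k^*\le n$. On a subspace of codimension at most $2k-2$ we have both $\|x\|^2\le x^THx/\mu_k$ and $\|Mx\|^2\le\ell_kx^THx$. There (2.2) holds with $\gamma=(\mu_k\ell_k)^{-1/2}$ and $\alpha=2k$. If $k^*=n+1$, use $h\le\max\{2,n\}$.

(c) Use $\bar\alpha(M/\|M\|)\le\kappa$, and (2.3) with $j=0$. □

A *method* is given $M$, $q$ and the promise $\|x^*\|\le1$. It learns about $S$ only by asking for Euclidean projections $\Pi_S(z)$ at points of its choice. All other computation is free. Let $T_{\rm det}(M,\varepsilon)$ be the least number of projections with which a deterministic method finds $x^*$ within $\varepsilon$ for all admissible $q$ and $S$. Define $T_{\rm ran}(M,\varepsilon)$ likewise for randomized methods that succeed with probability at least $2/3$ on each instance.

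**Theorem 2.2.** *There are absolute constants $c_0,C_0,h_0,\varepsilon_0>0$ such that the following statements hold for every positive definite $M$, with $h=h(M)$.*

(a) *If $0<\varepsilon\le1$, then $T_{\rm det}(M,\varepsilon)\le C_0\,h\log(2\kappa/\varepsilon)$.*

(b) *If $h\ge h_0$ and $0<\varepsilon\le\varepsilon_0$, then $T_{\rm det}(M,\varepsilon)\ge c_0\,h\log(1/\varepsilon)$, even if $S$ is known to be a polyhedron.*

(c) *If $h\ge h_0$ and $0<\varepsilon\le h^{-20}$, then $T_{\rm ran}(M,\varepsilon)\ge c_0\,(h/\log h)\log(1/\varepsilon)$.*

In particular, $T_{\rm det}=\Theta(h\log(1/\varepsilon))$ when $h\ge h_0$ and $\varepsilon\le\min\{\varepsilon_0,1/\kappa\}$. Some restriction on $h$ is necessary, because one projection solves the problem when $M=I$. All constants implicit below are absolute.

## 3 The Upper Bound

We localize $x^*$ by balls, as in [4, 5]. The trial points are means of a measure that is initially uniform in the nonconvex directions of $g_h$ and Gaussian in the others. The Gaussian change of measure is familiar from margin bounds in learning theory [10].

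Write $\|x\|_H^2=x^THx$ and $\Lambda=2\kappa/\varepsilon$. Rescale $G$ so that (2.2) holds with $\gamma=1$ and $\alpha=h$ on a subspace $E$ of codimension $k\le h$. Then

$$\|(I+M)x\|^2\le3h\|x\|_H^2\quad\forall x\in E.\tag{3.1}$$

If $E=\{0\}$, we may take $\|M\|=1$. Otherwise a unit vector in $E$ satisfies $1/(2h)\le x^THx\le2h$. In both cases $\|M\|$ and $1/\mu_1$ are at most $\Lambda^2$. Choose $H$-orthonormal coordinates $x=(\xi,\eta)\in R^k\times R^{n-k}$ with $E=\{\xi=0\}$, and let $\pi x=\xi$. Volumes in $R^0$ are taken to be $1$.

At a trial point $c$, we compute $y=\Pi_S(c-G(c))$ and $r=c-y$, and form the *cut*

$$\phi(x)=\langle G(x)+r-G(c),x-y\rangle=\|x-c\|_H^2+\langle r,(I+M)(x-c)\rangle+\|r\|^2.\tag{3.2}$$

The vector $r-G(c)$ is normal to $S$ at $y$, so $\phi(x^*)\le0$. Let $\Psi$ be the maximum of $\|x\|_H^2-\|M\|$ and all cuts made so far. Let $\hat x$ be its minimizer, and put $\Phi=-\Psi(\hat x)$ and $\mathcal K=\{\Psi\le0\}$. Since $\Psi-\|\cdot\|_H^2$ is convex,

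$$x^*\in\mathcal K\subseteq\{x:\|x-\hat x\|_H^2\le\Phi\}.\tag{3.3}$$

The method returns $\hat x$ as soon as $\Phi\le\mu_1\varepsilon^2$.

The method works in phases. Let a phase begin with the data $\mathcal K$, $\hat x=(\hat\xi,\hat\eta)$ and $\Phi=R^2$. We start from the product of the uniform distribution on $\pi\mathcal K$ and the Gaussian $N(\hat\eta,s^2I)$, where $s=R/(12\sqrt h)$. In each step, the trial point $c$ is the mean of the normalized current measure. After the cut at $c$, we multiply the density by

$$\rho(x)=\exp\Big(-\Big[1+\frac{4\langle r,(I+M)(x-c)\rangle}{\|r\|^2+R^2}\Big]_+\Big).$$

The phase ends when $\Phi\le R^2/2$.

**Lemma 3.1.** *If the phase has not ended after $t$ cuts, and $\mathcal K'$ is the localization set at that time, then*

$$t\le 584h+8\log\frac{\operatorname{vol}\pi\mathcal K}{\operatorname{vol}\pi\mathcal K'}.$$

*Proof.* All the densities are log-concave. For a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$ [11, Lemma 5.12]. We have $\rho\le1/e$ on such a half-space. Hence the total mass $Z$ after $t$ steps satisfies

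$$Z\le(1-e^{-1}+e^{-2})^t\le e^{-t/4}.$$

Let $\mathcal K''$ be $\mathcal K'$ contracted by the factor $1/2$ towards the current minimizer of $\Psi$. All cuts are at most $-R^2/4$ on $\mathcal K''$. By (3.2), the bracket in each factor $\rho$ is therefore nonpositive on $\mathcal K''$.

Fix $(\xi,\eta)\in\mathcal K''$ and perturb $\eta$ by $N(0,s^2I)$. By (3.1), each bracket changes by a centered Gaussian with standard deviation at most

$$\frac{4s\sqrt{3h}\,\|r\|}{\|r\|^2+R^2}\le\frac{\sqrt3}6.$$

Thus each $\log\rho$ has expectation at least $-1/8$. By (3.3), the relative entropy of $N(\eta,s^2I)$ with respect to $N(\hat\eta,s^2I)$ is at most $R^2/(2s^2)=72h$. Jensen's inequality shows that, for this $\xi$, the product of the factors has integral at least $e^{-72h-t/8}$ under $N(\hat\eta,s^2I)$. Integrating over $\xi\in\pi\mathcal K''$ gives

$$Z\ge2^{-k}\frac{\operatorname{vol}\pi\mathcal K'}{\operatorname{vol}\pi\mathcal K}\,e^{-72h-t/8}.$$

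The two bounds on $Z$ prove the lemma. □

*Proof of Theorem 2.2 (a).* The output is correct by (3.3). Suppose that the method has not stopped after $T\ge1$ cuts. At most $1+\log_2(\kappa/\varepsilon^2)$ phases have begun.

Each $\log\rho$ is $(1/s)$-Lipschitz in $\eta$. Integration by parts in $\eta$ shows that the $\eta$-part of a trial point is within $Ts$ of the vector $\hat\eta$ of its phase. Its $\xi$-part lies in $\pi\mathcal K$. Moreover, $\phi(x^*)\le0$ implies $\|r\|\le\|(I+M)(x^*-c)\|$. Hence every function in the maximum $\Psi$ has gradient of norm at most $T\Lambda^{O(1)}$ at the current minimizer.

Since $\Phi>\mu_1\varepsilon^2$, the current localization set contains an $H$-ball of radius $\Lambda^{-O(1)}/T$. Apply Lemma 3.1 to each phase, omitting its last cut, and sum. The volumes are nonincreasing, so

$$T\le O(h\log\Lambda)+8h\log T.$$

As $h\le\Lambda$, this gives $T=O(h\log\Lambda)$. □

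## 4 The Lower Bounds

Let $d$ be the largest multiple of $40$ with $66d<h$. By the choice of $h_0$, we may assume that $d$ is as large as we need.

### 4.1 Reduction to a Model Problem

For $x=(u,v)\in R^d\times R^d$, put $Bx=(u/d,\,dv)$ and $Q(x)=\frac12\langle Bx,x\rangle$. The *model problem* is to minimize $Q(x)+s$ over a closed convex set $\Sigma\subseteq R^{2d}\times R$. We call $\Sigma$ *$R$-admissible* if the minimizer $(x^\circ,s^\circ)$ exists and satisfies $2dQ(x^\circ)\le R^2$ and $|s^\circ|\le R$.

A *query* is a function

$$\Xi(x,s)=\|x-z\|^2+\eta^2(s+\langle g,x\rangle-\zeta)^2,\qquad\eta>0,$$

and its answer is the minimizer of $\Xi$ over $\Sigma$. Up to positive factors, the class of queries is invariant under the substitutions

$$(x,s)\mapsto(c+\delta x,\ l(x)+\delta^2s),\qquad\delta>0,\ l\text{ affine}.\tag{4.1}$$

**Lemma 4.1.** *Let $R>0$. A method for $M$ with accuracy $\varepsilon\le1$ and $T$ projections yields a method that finds $x^\circ$ within $3R\varepsilon$ with $T$ queries for every $R$-admissible $\Sigma$, with the same success guarantee. If $\Sigma$ is a polytope, the set $S$ used is a polyhedron.*

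*Proof.* We first note that, for any matrix, each subspace of dimension $4p$ contains a subspace of dimension $p$ on which the compression of the matrix is scalar. Indeed, pair the $i$-th and $(4p+1-i)$-th eigenvectors of the compressed symmetric part. In each of these planes, take a unit vector whose Rayleigh quotient is the $2p$-th eigenvalue. The symmetric part is scalar on their $2p$-dimensional span, and the skew form vanishes on a subspace of half that dimension.

Put $p=3d$ and $k=11p$. Proposition 2.1 (b) gives $k\le n$ and $\ell_k>4k^2\mu_k$. Let $U_0$ be the span of the first $4p$ eigenvectors of $H$. Choose $U\subseteq U_0$ of dimension $p$ on which $M$ compresses to $\mu I$. Then $\mu\le\mu_{4p}$.

In the span of the first $k$ eigenvectors of the symmetric part of $M^{-1}$, impose the at most $7p$ conditions

$$v\perp U+MU,\qquad M^{-1}v\perp U_0+MU.$$

In the remaining subspace, choose $V$ of dimension $p$ on which $M^{-1}$ compresses to $I/\ell$. Then $\ell\ge\ell_k\ge d^2\mu$.

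Let $F$ be the orthogonal complement of $V$ in $V+M^{-1}V$. The spaces $U,V,F$ are mutually orthogonal. Given a closed convex $S'\subseteq U\oplus V$ and $q\in U\oplus V$, put $S=S'+F$. A projection onto $S$ costs one projection onto $S'$. Let $u+v$ minimize $Q_0+\langle q,\cdot\rangle$ over $S'$, where $Q_0(u+v)=(\mu\|u\|^2+\ell\|v\|^2)/2$. We claim that

$$x^*=u+w,\qquad w=\ell M^{-1}v.$$

Indeed, $w\in v+F$, so $u+w\in S$. The projection of $G(u+w)$ onto $U\oplus V\oplus F$ is $\mu u+\ell v+q$, which proves the claim. Since $w\perp U_0$, we have $\mu\|w\|^2\le w^TMw=\ell\|v\|^2$. Hence $\|x^*\|^2\le2Q_0(u+v)/\mu$.

Because $\mu\le d^2\mu\le\ell$, the space $U\oplus V$ contains a subspace with orthonormal coordinates $(x,t)\in R^{2d}\times R$ in which

$$2Q_0/\mu=2dQ(x)+t^2.$$

To obtain it, take $d+1$ basis vectors of $U$, and mix $d$ further ones with $d$ basis vectors of $V$. Let $S'=\{(x,\varepsilon s):(x,s)\in\Sigma\}$ and $\langle q,(x,t)\rangle=\mu dt/\varepsilon$. The reduced problem is then to minimize $Q(x)+s+\varepsilon^2s^2/(2d)$ over $\Sigma$.

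Let $(x',s')$ be its minimizer. Optimality of $(x^\circ,s^\circ)$ gives $Q(x')+s'\ge Q(x^\circ)+s^\circ+Q(x'-x^\circ)$, and therefore

$$2dQ(x'-x^\circ)+\varepsilon^2s'^2\le\varepsilon^2R^2.$$

Thus $\|x'-x^\circ\|\le R\varepsilon$ and $\|x^*\|\le2R$. Applying the method to $S/(2R)$ and $q/(2R)$ gives $x^*$, and hence its orthogonal projection $x'$, within $2R\varepsilon$. □

### 4.2 Deterministic Methods

We construct a resisting oracle in the sense of [13]. It has to reuse the same $2d$ dimensions indefinitely. The device of moving orthogonally only to the nearly tight constraints is borrowed from discrepancy theory [12].

Let $m=d/40$. The oracle keeps a center $c$, a scale $\delta>0$, and a finite list of *items*. An item is either a point $(y,s)$ or an affine function $A$ on $R^{2d}$. Let $C(x)=Q(c)-\langle Bc,x\rangle$. Each item has a slack $P$ and two vectors $p,r\in R^d$:

$$\begin{array}{lll}\text{point:}&P=s-C(y),&(r,p)=y-c,\\ \text{function:}&P=C(c)-A(c),&(p,r)=\nabla C-\nabla A.\end{array}$$

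Its size is $N=(\delta^2+\|p\|^2+\|r\|^2/m)^{1/2}$, and its weight is $\omega=\delta N/P$. Moving the center by $(a,a/d)$ has the same effect on both kinds of items:

$$P\to P+\langle a,p+r/d\rangle-\|a\|^2/d,\qquad p\to p-a/d,\qquad r\to r-a.\tag{4.2}$$

We maintain three invariants:

- (I1) $A(y)\le s$ for all listed functions and points.
- (I2) $P\ge\delta N$ for every item.
- (I3) $\sum\omega^2\le m$.

By a substitution (4.1), we may assume at any one time that $c=0$, $C=0$ and $\delta=1$. The next lemma is stated in this normalization.

**Lemma 4.2.** *Given eight vectors in $R^d$, there is $e\in R^d$ with $\|e\|^2=1/2$ that is orthogonal to them and to the vectors $p,r$ of all items with $\omega>1/2$, and that satisfies, for every item,*

$$|\langle e,p\rangle|\le P/(12\sqrt m),\qquad|\langle e,r\rangle|\le P/12.$$

*Proof.* By (I3), the orthogonality conditions leave a subspace of dimension at least $40m-8m-8\ge24m$. Let $a_i$ run over all the vectors $p/P$ and $r/(\sqrt mP)$. Then $\sum\|a_i\|^2\le m$. Hence $\sum\langle a_i,x\rangle^2\le\|x\|^2/12$ on a further subspace of dimension $12m$.

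In that subspace, the polyhedron $\{x:|\langle a_i,x\rangle|\le1\ \forall i\}$ contains a line or has a vertex. At a vertex, at least $12m$ constraints are tight. In either case the polyhedron contains a point of norm at least $12\sqrt m$, and we rescale this point. □

**Lemma 4.3.** *There is an absolute constant $K\geq2$ such that, for large $m$, every query $\Xi$ can be handled as follows while (I1)–(I3) are preserved.*

(a) *The oracle lists a point and at most one function $A$. The point minimizes $\Xi$ over the epigraph of $A$, or over the whole space if no function is listed.*

(b) *The center moves by $(a,a/d)$, where $\|a\|^2=32\delta^2$ and $a$ is orthogonal to the $u$-part of the old center.*

(c) *The number $\delta^2$ is multiplied by $1-K/m$.*

*Proof.* Normalize as above. Let $A_j$ be the listed functions, and put $\theta_j=P_j-N_j\ge0$ and $L(u,v)=(1+\|v\|^2+\|u\|^2/m)^{1/2}$. Let $(\hat y,\tau,s)$ minimize $\Xi(x,s)+\tau^2$ subject to

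$$s\ge F(x,\tau):=\max\big\{L(x)-3\tau,\ \max_j(A_j(x)+\theta_j|\tau|)\big\}.$$

Since $F(x,|\tau|)\le F(x,\tau)$, we have $\tau\ge0$. The optimality conditions give $t\ge0$ and $(\nu,-\sigma)\in\partial F(\hat y,\tau)$ with

$$\nabla\Xi(\hat y,s)=2t(-\nu,1),\qquad\tau=t\sigma.$$

Take $e$ from Lemma 4.2, orthogonal to both parts of $\hat y$, $\nu$ and $g$, and to the $u$-part of the center before normalization. Put $w=(e,e)$, a unit vector. Every old item satisfies

$$3|\langle e,p+r\rangle|\le P-N.\tag{4.3}$$

*The new items.* We list $(y,s)$ with $y=\hat y+\tau w$. By (4.3), $A_j(y)\le A_j(\hat y)+\theta_j\tau\le s$. If $t=0$, this point is the unconstrained minimizer of $\Xi$, and we list no function.

If $t>0$, the constraint is active. Let $\lambda,\lambda_j$ be convex weights on the active terms of $F$ that produce $(\nu,-\sigma)$. Let $L_0$ be the tangent of $L$ at $\hat y$, and put $\hat A=\lambda L_0+\sum\lambda_jA_j$. Considering $\tau>0$ and $\tau=0$ separately gives

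$$\nabla\hat A=\nu,\qquad s=\hat A(\hat y)-\sigma\tau,\qquad\max\Big\{0,\,3\lambda-\sum\lambda_j\theta_j\Big\}\le\sigma\le3\lambda.$$

We list $A=\hat A-\sigma\langle w,\cdot\rangle$. Then $A(y)=s$ and $\nabla\Xi(y,s)=2t(-\nabla A,1)$, which proves (a). For an old point $(y_i,s_i)$ we have $s_i=P_i$ and $L(y_i)=N_i$. By (I1) and (4.3),

$$A(y_i)\le\lambda N_i+(1-\lambda)P_i+\lambda(P_i-N_i)=s_i.$$

Thus (I1) is preserved.

*Weights of the new items.* The new point has $(p,r)=(\hat p+\tau e,\hat r+\tau e)$ with $\hat p,\hat r\perp e$. Its slack is at least $\hat N-3\tau$, where $\hat N$ is the size formed from $\hat p,\hat r$.

The same holds for the new function, with $\sigma$ in place of $\tau$. Indeed, $\|\nabla L_0\|\le1$ gives $\hat N\le\sqrt2\lambda+\sum\lambda_jN_j$. Since $L_0(0)\le1$,

$$P\ge-\lambda+\sum\lambda_j(N_j+\theta_j)\ge\hat N-3\lambda+\sum\lambda_j\theta_j\ge\hat N-\sigma.$$

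Now move the center with $a=8e$, keeping $\delta=1$ for the moment. By (4.2) and the triangle inequality, the new point has $P^+\ge\hat N+\tau-1/m$ and $N^+\le\hat N+\tau+O(1/m)$. The new function is treated in the same way. Both have weight at most $1+O(1/m)$.

*Weights of the old items.* For an old item, put

$$\beta_1=8\langle e,p+r/d\rangle/P,\qquad\beta_2=-16\langle e,p/d+r/m\rangle/N^2.$$

Both numbers are $O(m^{-1/2})$, and both vanish if $\omega>1/2$. Since $P\ge N\ge1$, (4.2) gives

$$(\omega^+)^2\le\omega^2\big(1+\beta_2-2\beta_1+O(1/m)\big).$$

Everything above holds for either sign of $e$. We choose the sign so that $\sum\omega^2(\beta_2-2\beta_1)\le0$.

Finally, multiply $\delta^2$ by $1-K/m$. Each squared weight is multiplied by at most this factor. If $K$ is a sufficiently large constant and $m$ is large, all weights become at most $1$, and the old squared weights sum to at most $m-2$. Thus (I2) and (I3) hold. □

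*Proof of Theorem 2.2 (b).* Start with no items, $c=0$ and $\delta=m^{-1/2}$. Answer each of $T$ queries by the point listed in Lemma 4.3. By orthogonality, the $u$-part of the center has squared norm at most $32/K\le16$.

Apply Lemma 4.2 once more, and let $c^\pm$ be the centers obtained with $a=\pm\sqrt m\,\delta e$. By (4.2), all slacks remain nonnegative at both centers. Let $\Sigma^\pm$ be the convex hull of the listed points and $(c^\pm,-Q(c^\pm))$.

By (I1) and the slacks of the functions, $\Sigma^\pm$ lies in the epigraph of every listed function. Hence all answers are correct for both polytopes. By the slacks of the points, $Q(x)+s\ge Q(x-c^\pm)$ on $\Sigma^\pm$. Thus $x^\circ=c^\pm$, and both polytopes are $8$-admissible. Lemma 4.1 now gives

$$\sqrt2\,(1-K/m)^{T/2}\le\|c^+-c^-\|\le48\varepsilon.$$

Since $m=\Theta(h)$, the assertion follows. □

### 4.3 Randomized Methods

Here the set has to be chosen before the queries are known. We nest independent random linear systems, each of which is hidden until the preceding one is solved. The first step uses the conditional invariance of a random matrix, as does [3], together with a martingale of resolvents.

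Identify $R^d$ with $\mathbb C^{d/2}$ and fix a unit vector $b$. Define $\rho\in(0,1)$ by

$$\Big(\frac{1-\rho}{1+\rho}\Big)^2=\frac2{d^2+1}.$$

Then $1/d\le1-\rho\le3/d$.

**Lemma 4.4.** *There is an absolute constant $c_1>0$ such that the following holds for large $d$. Let $U$ be a Haar distributed unitary matrix, and let a procedure adaptively compute at most $c_1d$ products of vectors with $U$ or $U^*$. Let $\mathcal D$ be the complex span of the vectors $a$ for which a pair $(a,Ua)$ has been obtained. With probability at least $1/2$,*

$$\|(I-\rho U)a-b\|\ge1/(2d)\quad\forall a\in\mathcal D.$$

*Proof.* We may assume that each input is a unit vector orthogonal to $\mathcal D$ (for $U$) or to $U\mathcal D$ (for $U^*$). Put

$$A=U\Pi_{\mathcal D},\qquad P=I-A^*A,\qquad P'=I-AA^*,\qquad\Gamma=(I-\rho A)^{-1}.$$

Given the past, $U$ maps $\mathcal D^\perp$ onto $(U\mathcal D)^\perp$ by a uniformly distributed unitary map. A product therefore replaces $A$ by $A+gw^*$, where $w\perp\mathcal D$ and $g\perp U\mathcal D$ are unit vectors. One of them is chosen by the procedure, and the other is uniform on a sphere of complex dimension $D\ge d/4$. We have

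$$\Delta:=\Gamma^+-\Gamma=\frac{\rho\,\Gamma gw^*\Gamma}{1-\rho\,w^*\Gamma g}.$$

The vector $x=\Gamma g$ satisfies $\|x\|^2=1+\rho^2\|Ax\|^2$, so $\|P\Gamma P'\|\le1$. Expanding the denominator in a geometric series and averaging over the phase of the random vector shows that $\Gamma$ is a martingale.

A uniform unit vector $\xi\in\mathbb C^D$ satisfies $E(1-|\xi_1|)^{-4}=O(1)$ for large $D$, and $E\|F\xi\|^4\le2\|F\|_F^4/D^2$ for every matrix $F$. By the Cauchy–Schwarz inequality, conditionally on the past,

$$E\|F\Delta b\|^2\le O(1/d)\,\|F\Gamma P'\|_F^2\,\|P\Gamma b\|^2.\tag{4.4}$$

Next,

$$Z:=\Gamma+\Gamma^*-I=\Gamma^*(I-\rho^2A^*A)\Gamma=\Gamma(I-\rho^2AA^*)\Gamma^*$$

dominates both $\Gamma^*P\Gamma$ and $\Gamma P'\Gamma^*$. Thus $X=b^*Zb$ and $Y=\operatorname{tr}Z$ are nonnegative martingales, starting at $1$ and $d/2$. Taking $F=I$ and $F=b^*$ in (4.4) gives

$$E\|\Delta b\|^2=O(XY/d),\qquad E|X^+-X|^2=O(X^2/d).$$

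Stop when $X>20$ or $Y>10d$. By the maximal inequality, this happens with probability at most $1/10$. After $k$ steps, the stopped processes satisfy $E\|\Gamma b\|^2\le1+O(k)$ and $E|X-1|^2=O(k/d)$. Hence, for small $c_1$ and large $d$, with probability at least $1/2$ no stop occurs, $X\ge1/2$ and $\|\Gamma b\|^2\le d/24$. On this event, the identity

$$X=(1-\rho^2)\|\Gamma b\|^2+\rho^2\|P\Gamma b\|^2$$

gives $\|P\Gamma b\|\ge1/2$. For $a\in\mathcal D$ we have $P\Gamma(b-(I-\rho U)a)=P\Gamma b$. Since $\|\Gamma\|\le d$, the lemma follows. □

*Proof of Theorem 2.2 (c).* **One level.** Let $L_U=\{(u,v):u-v=U(u+v)\}$. On $L_U$, put $a=u+v$. Then $\|x\|=\|a\|$ and $(I-\rho U)a=(1-\rho)u+(1+\rho)v$, and $u,v$ are orthogonal in the real inner product. By the choice of $\rho$,

$$Q(x)+\frac{\|x\|^2}{2d}=\frac\chi2\|(I-\rho U)a\|^2\quad\text{on }L_U,\qquad\chi=\frac{d^2+1}{d(1+\rho)^2}.$$

Let $\psi(t)=t^2/(2d)$ for $t\le2d$, continued affinely with slope $2$. Define

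$$\phi_U(x)=d^3\operatorname{dist}(x,L_U)+\psi(\|x\|)-\chi\langle b,(1-\rho)u+(1+\rho)v\rangle.$$

This convex function vanishes at $0$ and is $2d^3$-Lipschitz.

Let $c_U\in L_U$ correspond to $a=(I-\rho U)^{-1}b$, so that $\|c_U\|\le d$. At $c_U$, the gradient of the smooth part of $\phi_U+Q$ is orthogonal to $L_U$ and has norm $O(d^2)$. Hence $c_U$ minimizes $\phi_U+Q$, and $l_U(x)=\phi_U(c_U)-\langle Bc_U,x-c_U\rangle$ supports $\phi_U$. Strong convexity on the unit ball around $c_U$, convexity outside it, and the Lipschitz bound give

$$\frac{\min\{t^2,t\}}{2d}\le\phi_U(x)-l_U(x)\le3d^3t,\qquad t=\|x-c_U\|.\tag{4.5}$$

Let $W(x)=d^4(\|x\|-3d)$ and $\bar\phi_U=\max\{\phi_U,W\}$. Then $\bar\phi_U=\phi_U$ for $\|x\|\le2d$, and $\bar\phi_U=W$ for $\|x\|\ge4d$.

**Nesting.** Put $\theta=d^{-12}$ and

$$(\mathcal T_UF)(x)=l_U(x)+\theta d^5+\theta^2F\big((x-c_U)/\theta\big).$$

If $W\le F\le\max\{W,d^5\}$, then $\theta d^5/2\le\mathcal T_UF-l_U\le2d^{-7}+d^{-8}t$. By (4.5),

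$$\mathcal T_UF<\bar\phi_U\ \text{ if }t\ge3d^{-3},\qquad\mathcal T_UF>\bar\phi_U\ \text{ if }t\le5d\theta.\tag{4.6}$$

Let $J$ be the largest integer with $3d^6\varepsilon\le\theta^J$. Since $\varepsilon\le d^{-20}$, we have $J\ge1$ and $J=\Omega(\log(1/\varepsilon)/\log d)$. Take independent Haar matrices $U_1,\dots,U_J$ and define

$$F_J=\bar\phi_{U_J},\qquad F_j=\max\{\bar\phi_{U_j},\mathcal T_{U_j}F_{j+1}\},\qquad\Sigma=\operatorname{epi}F_1.$$

By downward induction using (4.6), each $F_j$ is convex and equals $W$ for $\|x\|\ge4d$, and so it lies between $W$ and $\max\{W,d^5\}$.

The function $(\mathcal T_UF+Q)(c_U+\theta x)$ differs from $\theta^2(F+Q)(x)$ by a constant. Hence, by (4.6), the minimizers $x_j^\circ$ of $F_j+Q$ satisfy $x_J^\circ=c_{U_J}$, $x_j^\circ=c_{U_j}+\theta x_{j+1}^\circ$ and $\|x_j^\circ\|\le2d$. In particular, $\Sigma$ is $d^6$-admissible.

Define level coordinates by $x^{(1)}=x$ and $x^{(j+1)}=(x^{(j)}-c_{U_j})/\theta$. Call $x$ a *hit* at level $j$ if $\|x^{(j)}-c_{U_j}\|\le3d^{-3}$. A point within $3d^6\varepsilon$ of $x_1^\circ$ is a hit at every level.

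**What a query reveals.** Fix $U_1,\dots,U_{j-1}$. Over the ball $\|x^{(j)}\|<5d$, the set $\Sigma$ coincides with $\operatorname{epi}F_j$ after a known substitution (4.1). Over the region $\|x^{(j)}\|>4d$, it coincides with the known convex set obtained by replacing $F_j$ with $W$.

Rewrite a query in level $j$ coordinates, and call its minimizer over $\operatorname{epi}\bar\phi_{U_j}$ the *provisional answer*. If this is not a hit, it is also the minimizer over $\operatorname{epi}F_j$, by (4.6). It then determines the true answer, because local minimizers of convex problems are global. Namely, if it lies over the ball, it is the true answer. If it does not, neither does the true answer, which is then the minimizer over the known set.

The provisional answer can be computed with six products by $U_j$ or $U_j^*$. Two products give a projection onto $L_{U_j}$. Consider the real span of $z$, $g$, the vector defining the linear term of $\phi_{U_j}$, and the projections of these three vectors onto $L_{U_j}$. This span is invariant under $\Pi_{L_{U_j}}$, whose action on it is known. Projecting $x$ onto it increases neither $\Xi$ nor $\bar\phi_{U_j}$, so it contains the $x$-part of the provisional answer.

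For any point with level $j$ coordinates $(u,v)$, one more product puts $a=u+v$ into $\mathcal D$. If the point is a hit, then $\|(I-\rho U_j)a-b\|\le9d^{-3}<1/(2d)$.

**Counting.** Fix the random choices of the method and start at level $1$. If the provisional answer to the current query is not a hit, answer the query and charge it to the current level. If it is a hit, reveal the matrix of that level and examine the same query at the next level. Test the final output for hits in the same way.

Call a level *cheap* if it is left by a hit after fewer than $c_1d/8$ charged queries. Whether level $j$ is cheap depends only on $U_1,\dots,U_j$. By Lemma 4.4, it is cheap with probability at most $1/2$, conditionally on $U_1,\dots,U_{j-1}$. The number of cheap levels is therefore stochastically dominated by a binomial variable with parameters $J$ and $1/2$.

A successful run leaves all $J$ levels. If it uses fewer than $c_1dJ/16$ queries, more than half of the levels are cheap, and this has probability at most $1/2$. Averaging over the random choices of the method and using Lemma 4.1 gives $T_{\rm ran}\ge c_1dJ/16$. □

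## 5 Application to Traffic Equilibrium and Scenario Problems

Consider $n$ routes that merge into one corridor in a fixed order of priority. A traveler on route $i$ is delayed by the flow on that route and on all routes of higher priority, so the route cost is

$$G_i(x)=q_i+x_1+\dots+x_i.$$

The cost matrix is that of Example 1.1. The set $S$ describes the demands and any convex side constraints, and flows are scaled so that $\|x^*\|\le1$.

**Corollary 5.1.** *For this matrix, $h(M)=\Theta(\sqrt n)$, while $\bar\alpha(\gamma M)=\Omega(n)$ for every $\gamma>0$. For $0<\varepsilon\le1$, the equilibrium can be found within $\varepsilon$ with $O(\sqrt n\log(2n/\varepsilon))$ projections.*

*Proof.* We have $H=(I+\mathbf 1\mathbf 1^T)/2$, so $\mu_k=1/2$ for $k<n$, and $\kappa\le2n$. The inverse of $M$ is the identity minus the shift. Hence $1/\ell_k=1-\cos(k\pi/(n+1))$, and $\ell_k=\Theta(n^2/k^2)$. Apply Proposition 2.1 and Theorem 2.2 (a). □

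The matching lower bound ranges over general polyhedra. We do not claim it for the flow polytope of a particular network.

The next result gives a case in which minimizing the convex D-gap function of [1] is an optimal method. Suppose that each of $L$ scenarios has its own decision vector, that all scenarios share the matrix $M_0$, and that $S$ couples the decisions. Then $M=I_L\otimes M_0$. Put $\alpha^*=\min_{\gamma>0}\bar\alpha(\gamma M_0)$.

**Corollary 5.2.** *Suppose that $L\ge\alpha^*\ge\max\{2,h_0\}$ and $0<\varepsilon\le\min\{\varepsilon_0,1/\kappa\}$. Then $h(M)=\lceil\alpha^*\rceil$. After the optimal rescaling, the accelerated gradient method applied to $g_{2\alpha^*}$ in the norm $\|\cdot\|_H$ uses $O(T_{\rm det}(M,\varepsilon))$ projections.*

*Proof.* For an integer $2\le k<\alpha^*$ and any $\gamma>0$, Proposition 2.1 (a) gives $\operatorname{def}_k(\gamma M)\ge L>k$. For $k\ge\alpha^*$, the defect vanishes at the optimal $\gamma$. Hence $h(M)=\lceil\alpha^*\rceil$.

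Rescale and take $\alpha=2\alpha^*$. Then $K_\alpha\succeq H$, so $g_\alpha$ is $1$-strongly convex in $\|\cdot\|_H$ by (2.1). The same identity with $1/\alpha$ in place of $\alpha$ represents $-g_\alpha$. It shows that $g_\alpha$ is a concave function plus a quadratic with Hessian

$$\alpha(I+M^TM)-2H\preceq4(\alpha^*)^2H.$$

Thus its condition number in this norm is at most $4(\alpha^*)^2$. The accelerated gradient method has convergence factor at most $1-1/(2\alpha^*)$ in function value [14, Section 2.2]. Since $\alpha^*\le\kappa$, it reaches accuracy $\varepsilon$ from the origin in $O(\alpha^*\log(2\kappa/\varepsilon))$ steps, each using two projections. Compare with Theorem 2.2 (b). □

## 6 Conclusion

The matrix inequality that makes the D-gap function convex also measures the difficulty of a positive definite AVIP. When $h(M)$ exceeds an absolute constant, the optimal deterministic number of projections at high accuracy is $\Theta(h(M)\log(1/\varepsilon))$, and randomization saves at most a factor $O(\log h(M))$. We have not decided whether that factor can actually be saved. The method of Section 3 uses exact means of log-concave measures, and we have not analyzed its arithmetic cost.
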